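# NECESSARY AND SUFFICIENT CONDITIONS FOR THE CONVERGENCE OF TIKHONOV REGULARIZATION WITH SPARSITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study norm convergence of Tikhonov regularization with a weighted $\ell_p$ penalty, $0<p<\infty$. The operator is nonlinear with closed graph, the equation has a solution of finite penalty, and approximate minimizers are admitted. The standard convergence theorems assume weak closedness of the operator and, for convergence of the whole family, uniqueness of the minimal solution. We show that, for given exact data and outside a meagre set of weights and a priori guesses, both assumptions can be replaced by one condition, which is also necessary: the least penalty of approximate solutions tends to the least penalty of exact solutions. For $p\le1$ we characterize the operators for which subsequences converge for every guess; they need not be weakly closed. For $p>1$ and a convex solution set, weak closedness is necessary for this property. For weakly closed operators, independent atomless perturbations of the weights and the guess make the whole family converge almost surely. Finally, we give a quadratic operator such that, for any fixed guess and weights $\ge1$, no deterministic method converges to a minimal solution for all attainable data.

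**Key words.** inverse problems, sparsity, weak closedness, generic convergence

**AMS subject classifications.** 65J15, 65J20, 47J06

## 1. Introduction

We consider an ill-posed equation

$$T(x)=y \tag{1.1}$$

for a sequence $x$, typically the wavelet coefficients of a function. Only data $y^\delta$ with $\|y^\delta-y\|\le\delta$ are available. Given weights $\beta_j>0$ and an a priori guess $\bar x$, a solution is approximated by minimizing

$$J_\alpha(x)=\|y^\delta-T(x)\|^2+2\alpha\Psi_{p,\beta}(x-\bar x)^q,\qquad \Psi_{p,\beta}(x)=\Big(\sum_j\beta_j|x_j|^p\Big)^{1/p}. \tag{1.2}$$

A solution of (1.1) with least penalty is called *minimal*.

Following the linear theory of Daubechies et al. [2], Ramlau [14, Theorems 3.3 and 3.4] proved a regularization result for nonlinear operators. Let $1\le p\le2$, $q\in\{1,p\}$ and $\beta_j\ge1$. Assume that $T$ maps weakly convergent sequences in $\ell_2$ to norm convergent ones, and that $\Psi_{p,\beta}$ is finite at $\bar x$ and at some solution. If $\alpha\to0$ and $\delta^2/\alpha\to0$, then every sequence of minimizers has a subsequence that converges with respect to $\Psi_{p,\beta}$ to a minimal solution. If the minimal solution is unique, the whole family converges.

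This result has been extended in several ways. Grasmair, Haltmeier and Scherzer [9, Proposition 7] need only weak sequential closedness of $T$. Exponents $p<1$ and more general penalties are treated in [7, 8, 19]. For linear operators on $\ell_1$, Flemming and Gerth [4] describe weak\*-to-weak continuity as the weakest sufficient assumption known to them, and Gerth and Hofmann [6] relax it to weak\*-to-weak\* continuity. Flemming and Hofmann [5] note that weak\*-to-weak continuity is not necessary, and show that the method fails for Mazur-type operators. Necessary conditions concerning the discrepancy functional and the data space are studied in [13].

All these convergence theorems share two assumptions with the classical theory [3, 10, 15]. The operator has to be closed in a weak topology, and convergence of the whole family requires a unique minimal solution. Both can fail in simple problems. For instance, the Hammerstein operator $T(x)(s)=\int_0^sx(t)^2\,dt$, which serves as the test problem in [14], is not weakly closed on $L_2$, and the data do not determine the sign of $x$.

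Our aim is to find what is really needed in place of these assumptions. We allow all $p,q>0$ and arbitrary positive weights. We assume only that a solution of finite penalty exists and that the graph of $T$ is closed in the norm topology. Since minimizers may then fail to exist, we admit a tolerance $o(\alpha)$ in the minimization. Let $d$ be the infimum of $\Psi_{p,\beta}(x-\bar x)^p$ over all solutions, and let $d_0\le d$ be the limit, as $\varepsilon\to0$, of its infimum under the constraint $\|T(x)-y\|\le\varepsilon$. We prove the following.

1. Outside a meagre set of pairs $(\beta,\bar x)$, depending on $T$ and $y$, the whole family converges if and only if $d_0=d$ (Theorem 4.3). For $p>1$ the weights may be kept fixed. If $d_0<d$, then no choice of $\alpha$ works, even for exact data (Proposition 3.4).
2. For $p\le1$, subsequences converge for every guess if and only if an explicit inequality holds, which is strictly weaker than weak closedness. For $p>1$ and a convex solution set, in particular for injective $T$, weak closedness at $y$ is necessary and sufficient (Theorem 3.5).
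3. If $T$ is weakly closed, and the coordinates of $\beta$ and $\bar x$ are drawn independently from atomless distributions, then for given $y$ the whole family converges almost surely (Theorem 4.4).
4. There is an operator satisfying all assumptions on $T$ in [14] such that, for any fixed $\bar x$ and $\beta_j\ge1$, no deterministic method converges to a minimal solution for all attainable data (Theorem 4.5).

To our knowledge, these are the first necessary and sufficient conditions on a general nonlinear operator for the convergence of (1.2). We do not address convergence rates or the computation of minimizers.

Several ideas come from other fields. We measure the loss of compactness by the Brezis–Lieb lemma [1] and exclude it by a strict inequality, as in the concentration-compactness method [12]. Generic existence and uniqueness of nearest points in uniformly convex spaces is due to Stechkin [16]. His theorem already gives the first result when $p>1$ and $T$ is weakly closed, and we use his device of moving the guess towards an almost nearest point; see [11] for generic well-posedness in general. Obtaining uniqueness from differentiability of the distance function is also classical [18]. The fourth result is in the spirit of Vinokurov's link between regularizability and the first Baire class [17].

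Section 2 introduces the spaces and the assumptions on $T$. Section 3 deals with convergence of subsequences, and Section 4 with convergence of the whole family. Section 5 contains examples.

## 2. Weighted sequence spaces and general assumptions on $T$

We fix $p,q\in(0,\infty)$ and positive reference weights $\beta^0=(\beta_j^0)_{j\ge1}$. Let $X$ be the space of real sequences with $\Psi_{p,\beta^0}(x)<\infty$. For suitable weights, $X$ is the coefficient space of a Besov space $B^s_{p,p}$; see [14, Section 2]. The synthesis operator is regarded as part of $T$. The unit sequences are denoted by $e_j$.

Let $\mathcal B$ be the set of weights at finite distance from $\beta^0$ in the complete metric $\sup_j|\log(\beta_j/\beta_j')|$. We put

$$R_\beta=\Psi_{p,\beta}^p,\qquad \omega=\min\{1,1/p\}.$$

For $\beta\in\mathcal B$, the functions $R_\beta(x-x')^\omega$ are equivalent complete separable metrics on $X$. Thus $\Theta=\mathcal B\times X$ is a complete metric space. For $\theta=(\beta,\bar x)\in\Theta$ and $N\ge0$ we write

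$$R^N_\theta(x)=\sum_{j>N}\beta_j|x_j-\bar x_j|^p,\qquad R_\theta=R_\theta^0 .$$

If $\theta'=(\beta',\bar x')$ and the distance between $\beta$ and $\beta'$ is at most $t$, the triangle inequality gives

$$R^N_{\theta'}(x)^\omega\le e^{\omega t}\big(R_\theta^N(x)^\omega+R_\beta(\bar x-\bar x')^\omega\big). \tag{2.1}$$

Hence $R_\theta^N(x)$ is continuous in $\theta$, uniformly in $N$ and in $x$ from a bounded set.

Let $Y$ be a normed space and $T:D\subset X\to Y$. Our only standing assumptions are

$$S:=\{x\in D:T(x)=y\}\ne\emptyset, \tag{2.2}$$

$$x_k\in D,\quad x_k\to x\text{ in }X,\quad T(x_k)\to y\quad\Longrightarrow\quad x\in S. \tag{2.3}$$

Condition (2.3) holds whenever $T$ has a closed graph, and it implies that $S$ is closed. We define

$$d(\theta)=\inf_{x\in S}R_\theta(x),\qquad d_0(\theta)=\lim_{\varepsilon\downarrow0}\ \inf\{R_\theta(x):x\in D,\ \|T(x)-y\|\le\varepsilon\}.$$

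Then $d_0\le d<\infty$, and both functions are continuous on $\Theta$ by (2.1). A solution $x$ with $R_\theta(x)=d(\theta)$ is *$\theta$-minimal*. We speak of a *gap* at $\theta$ if $d_0(\theta)<d(\theta)$.

We call $(x_k)\subset D$ a *regularized sequence* for $\theta$ if there are data with $\|y^{\delta_k}-y\|\le\delta_k$ and numbers $\alpha_k>0$, $\eta_k\ge0$ such that

$$J_{\alpha_k}(x_k)\le\inf_DJ_{\alpha_k}+\eta_k,\qquad\alpha_k\to0,\qquad\frac{\delta_k^2+\eta_k}{\alpha_k}\to0 .$$

Here $J_{\alpha_k}$ is formed with $y^{\delta_k}$. Exact minimizers correspond to $\eta_k=0$. The two conclusions of [14] then read as follows.

- The method *converges along subsequences at $\theta$* if every regularized sequence has a subsequence converging in $X$ to a $\theta$-minimal solution.
- The method *converges at $\theta$* if all regularized sequences converge in $X$ to one and the same $\theta$-minimal solution.

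Finally, a pair $(z,m)\in X\times[0,\infty)$ is an *asymptotic solution* with respect to $\beta$ if there are $x_k\in D$ with

$$T(x_k)\to y,\qquad x_k\to z\ \text{ coordinatewise},\qquad R_\beta(x_k-z)\to m. \tag{2.4}$$

The number $m$ is the penalty that escapes to high indices. We say that $T$ is *weakly closed at $y$* if $z\in S$ for every asymptotic solution. This property does not depend on $\beta\in\mathcal B$. It is weak-strong sequential closedness at $y$ for $p>1$, and its weak\* counterpart for $p=1$. It holds under the assumptions of [14], where a bounded, coordinatewise convergent sequence converges weakly in $\ell_2$.

## 3. A regularization result

In this section we determine when the method converges along subsequences. We begin with two lemmas.

LEMMA 3.1. *Let $\theta=(\beta,\bar x)\in\Theta$. Every bounded sequence in $X$ has a subsequence $(x_k)$ that converges coordinatewise to some $z\in X$ and for which $m=\lim_kR_\beta(x_k-z)$ exists. For every sequence with these two properties,*

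$$\lim_kR_\theta^N(x_k)=R_\theta^N(z)+m\qquad\text{for all }N\ge0. \tag{3.1}$$

*Proof.* The first assertion follows from a diagonal argument and Fatou's lemma. The Brezis–Lieb lemma [1] states that $\|f_k\|_p^p-\|f_k-f\|_p^p\to\|f\|_p^p$ if $(f_k)$ is bounded in $L_p$, $0<p<\infty$, and $f_k\to f$ almost everywhere. Applied to $f_k=x_k-\bar x$ and the measure with masses $\beta_j$, it gives (3.1) for $N=0$. The general case follows because the first $N$ terms of the sum converge. □

In particular, every asymptotic solution with respect to $\beta$ satisfies

$$R_\theta(z)+m\ge d_0(\theta). \tag{3.2}$$

LEMMA 3.2. *A sequence $(x_k)\subset D$ is a regularized sequence for $\theta$ if and only if*

$$T(x_k)\to y\quad\text{and}\quad R_\theta(x_k)\to d_0(\theta). \tag{3.3}$$

*This remains true if the $\alpha_k$ have to be given by a prescribed rule $\alpha(\delta)$ with $\alpha(\delta)\to0$ and $\delta^2/\alpha(\delta)\to0$.*

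*Proof.* Sequences satisfying (3.3) exist by the definition of $d_0$. Inserting one of them into $J_\alpha$ and passing to the limit yields

$$\inf_DJ_\alpha\le\delta^2+2\alpha\,d_0(\theta)^{q/p}. \tag{3.4}$$

For a regularized sequence we therefore have

$$\|y^{\delta_k}-T(x_k)\|^2+2\alpha_kR_\theta(x_k)^{q/p}\le\delta_k^2+\eta_k+2\alpha_kd_0(\theta)^{q/p}.$$

Thus $T(x_k)\to y$ and $\limsup R_\theta(x_k)\le d_0(\theta)$. The definition of $d_0$ gives $\liminf R_\theta(x_k)\ge d_0(\theta)$.

Conversely, assume (3.3). Put $y^{\delta_k}=T(x_k)$, $\delta_k=\|T(x_k)-y\|+1/k$ and $\alpha_k=\alpha(\delta_k)$. Choose $w_k\in D$ with $J_{\alpha_k}(w_k)\le\inf_D J_{\alpha_k}+\alpha_k/k$. By the first part, $R_\theta(w_k)\to d_0(\theta)$. Consequently

$$\eta_k:=J_{\alpha_k}(x_k)-\inf_DJ_{\alpha_k}\le2\alpha_k\big(R_\theta(x_k)^{q/p}-R_\theta(w_k)^{q/p}\big)+\alpha_k/k=o(\alpha_k).\qquad\square$$

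PROPOSITION 3.3. *The method converges along subsequences at $\theta=(\beta,\bar x)$ if and only if*

$$R_\theta(z)+m>d(\theta) \tag{3.5}$$

*for all asymptotic solutions with respect to $\beta$ that have $m>0$. In this case $d_0(\theta)=d(\theta)$. The method converges at $\theta$ if and only if, in addition, the $\theta$-minimal solution is unique.*

*Proof.* Assume (3.5). By Lemmas 3.1 and 3.2, every regularized sequence has a subsequence that defines an asymptotic solution with $R_\theta(z)+m=d_0(\theta)\le d(\theta)$. Hence $m=0$, so the subsequence converges to $z$ in $X$. By (2.3), $z\in S$. It follows that $z$ is $\theta$-minimal and $d_0(\theta)=d(\theta)$.

Conversely, let the method converge along subsequences. Applying this to a sequence with (3.3) shows that $d_0(\theta)=d(\theta)$. If $(z,m)$ violates (3.5), then $R_\theta(z)+m=d_0(\theta)$ by (3.2). The sequence in (2.4) is therefore a regularized sequence. It has no convergent subsequence, since the limit would be $z$ while $m>0$. This is a contradiction.

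If the minimal solution is unique, convergence along subsequences implies convergence. For the converse, note that if $d_0(\theta)=d(\theta)$, then each minimal solution forms a constant regularized sequence by Lemma 3.2. □

If $T$ is weakly closed at $y$, then $R_\theta(z)\ge d(\theta)$, and (3.5) holds for all $\theta$. This recovers Theorems 3.3 and 3.4 of [14].

The necessity of (3.5) makes use of the tolerances $\eta_k$. In the presence of a gap, the failure affects exact minimizers and all parameter choices as well.

PROPOSITION 3.4. *Let $d_0(\theta)<d(\theta)$ and $y^\delta=y$. There is $c>0$ such that, for every $\alpha>0$, every $x\in D$ with $J_\alpha(x)\le\inf_D J_\alpha+c\alpha$ has distance at least $c$ from $S$.*

*Proof.* By (3.4) with $\delta=0$, we have $R_\theta(x)^{q/p}\le d_0(\theta)^{q/p}+c/2$. For $s\in S$, the triangle inequality gives $R_\beta(x-s)^\omega\ge d(\theta)^\omega-R_\theta(x)^\omega$. The right-hand side is at least $c$ if $c$ is small enough. □

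We now eliminate the guess from (3.5). The outcome depends on whether $p\le1$ or $p>1$.

THEOREM 3.5. *Assume (2.2) and (2.3), and fix $\beta\in\mathcal B$.*

*(i) Let $0<p\le1$. The method converges along subsequences at $(\beta,\bar x)$ for every $\bar x\in X$ if and only if*

$$\inf_{s\in S}R_\beta(z-s)<m \tag{3.6}$$

*for all asymptotic solutions with respect to $\beta$ that have $m>0$.*

*(ii) Let $p>1$, and let $S$ be convex. The method converges at $(\beta,\bar x)$ for every $\bar x\in X$ if and only if $T$ is weakly closed at $y$. If $T$ is not weakly closed at $y$, there is a gap for a nonempty open set of guesses.*

*Proof.* (i) For $\bar x=z$, inequality (3.5) is (3.6), which proves necessity. Since $R_\beta$ is subadditive for $p\le1$, condition (3.6) gives, for every guess,

$$d(\theta)\le R_\theta(z)+\inf_{s\in S}R_\beta(z-s)<R_\theta(z)+m .$$

(ii) Weak closedness implies (3.5), and the minimal solution is unique because $R_\beta$ is strictly convex.

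Now let $(z,m)$ be an asymptotic solution with $z\notin S$. The set $S$ is closed and convex, and $X$ is reflexive, so $z$ has a nearest point $s\in S$ with respect to $\Psi_{p,\beta}$. For $t\ge1$ put $\bar x=s+t(z-s)$. For $s'\in S$ we have

$$\bar x-s'=t\Big(z-\big(s+\tfrac1t(s'-s)\big)\Big),\qquad s+\tfrac1t(s'-s)\in S .$$

Hence $d(\beta,\bar x)=t^pR_\beta(z-s)$. On the other hand, (3.2) gives

$$d_0(\beta,\bar x)\le(t-1)^pR_\beta(z-s)+m .$$

Since $t^p-(t-1)^p\to\infty$, there is a gap for large $t$. By continuity it persists for nearby guesses, and Proposition 3.3 excludes convergence there. □

Weak closedness means that the left-hand side of (3.6) vanishes. For $p\le1$ it only has to be smaller than $m$. For $p=q=2$, part (ii) shows that, for injective operators and arbitrary guesses, the closedness assumption of the classical theorem [3, 15] cannot be weakened beyond weak closedness at $y$.

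For a linear operator $A$, condition (3.6) can be read off from the columns $Ae_j$. Let

$$W=\bigcap_{n\ge1}\overline{\{Ah:\ R_\beta(h)\le1,\ h_1=\dots=h_n=0\}} .$$

COROLLARY 3.6. *Let $0<p\le1$, and let $T=A:X\to Y$ be linear and continuous. The method converges along subsequences at $(\beta,0)$ for every $y\in A(X)$ if and only if every $v\in W\cap A(X)$ can be written as $v=Au$ with $R_\beta(u)<1$.*

*Proof.* A translation turns the data $y=Ax_0$ and the guess $0$ into the data $0$ and the guess $-x_0$. The first property is thus equivalent to (3.6) for $y=0$ and $S=\ker A$.

Assume the condition on $W$, and let (2.4) hold with $y=0$ and $m>0$. Fix $n$, and let $h_k$ be $x_k-z$ with its first $n$ coordinates set to zero. Then $R_\beta(h_k)\to m$ and $Ah_k\to-Az$. Normalizing $h_k$ shows that $-m^{-1/p}Az\in W$. Write this element as $Au$ with $R_\beta(u)<1$. Then $s=z+m^{1/p}u$ lies in $\ker A$, and $R_\beta(z-s)<m$.

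Conversely, assume (3.6), and let $0\ne v=Au_0\in W$. Choose $h_n$ supported in $\{j>n\}$ with $R_\beta(h_n)\le1$ and $Ah_n\to v$. A subsequence of $(h_n-u_0)$ defines an asymptotic solution $(-u_0,m)$ with $m\le1$, and $m>0$ because $v\neq0$. By (3.6), there is $s\in\ker A$ with $R_\beta(u_0+s)<1$. Take $u=u_0+s$. □

For $p=1$, the continuity assumptions of [4, 6] force $W=\{0\}$. The next result shows that (3.6) tolerates nonlinear perturbations with no weak continuity at all.

COROLLARY 3.7. *Let $0<p\le1$. Let $A:X\to Y$ be linear, continuous and injective, with $Ax_k\rightharpoonup Az$ whenever $(x_k)$ is bounded and converges to $z$ coordinatewise. Let $G:X\to X$ satisfy*

$$R_\beta(G(x)-G(x'))\le L\,R_\beta(x-x')\qquad\text{with }L<1/2 .$$

*Then, for $T=A\circ(I+G)$, the method converges at $(\beta,\bar x)$ for all $y\in T(X)$ and all $\bar x\in X$.*

*Proof.* The operator $T$ is continuous and injective, so (2.3) holds and $S=\{x^\dagger\}$. Let (2.4) hold with $m>0$. The sequence $x_k+G(x_k)$ is bounded, and each of its coordinatewise cluster points $w$ satisfies $Aw=y$. It therefore converges coordinatewise to $x^\dagger+G(x^\dagger)$. This means that $G(x_k)-G(x^\dagger)\to x^\dagger-z$ coordinatewise. Fatou's lemma and (3.1) yield

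$$R_\beta(x^\dagger-z)\le L\lim_kR_\beta(x_k-x^\dagger)=L\big(R_\beta(x^\dagger-z)+m\big).$$

Hence $R_\beta(x^\dagger-z)\le Lm/(1-L)<m$. The assertion follows from Theorem 3.5(i) and Proposition 3.3. □

## 4. Convergence of the whole family

By Proposition 3.3, the absence of a gap is necessary for convergence. We now show that it is also sufficient for most parameters. We treat three parameter sets $P$ together:

- (a) $p$ is arbitrary and $P=\mathcal B\times X$.
- (b) $p>1$ and $P=\{\beta\}\times X$ for a fixed $\beta\in\mathcal B$.
- (c) $p=1$, $S$ is convex, and $P=\mathcal B\times\{\bar x\}$ for a fixed $\bar x\in X$.

In each case $P$ is a complete metric space. The *free coordinates* are the $\beta_j$ and $\bar x_j$ in (a), the $\bar x_j$ in (b), and the $\beta_j$ in (c). Case (c) covers $\ell_1$ regularization of linear equations with $\bar x=0$.

The first lemma deals with the escaping penalty. For $\varepsilon>0$, let $H_\varepsilon$ be the set of $\theta=(\beta,\bar x)\in P$ for which there is an asymptotic solution with respect to $\beta$ such that

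$$m\ge\varepsilon\quad\text{and}\quad R_\theta(z)+m\le d(\theta). \tag{4.1}$$

LEMMA 4.1. *The set $H_\varepsilon\cap\{d_0=d\}$ is closed and nowhere dense in $P$.*

*Proof.* We first show that $H_\varepsilon$ is closed. Let $\theta_n\in H_\varepsilon$ and $\theta_n\to\theta$. By (4.1), (2.4) and (3.1), there are $x_n\in D$ with

$$\|T(x_n)-y\|\le\tfrac1n,\qquad R_{\theta_n}(x_n)\le d(\theta_n)+\tfrac1n,\qquad R^n_{\theta_n}(x_n)\ge\varepsilon-\tfrac1n .$$

By (2.1) and the continuity of $d$, this sequence is bounded and satisfies

$$\limsup_n R_\theta(x_n)\le d(\theta),\qquad \liminf_n R^n_\theta(x_n)\ge\varepsilon .$$

A subsequence defines an asymptotic solution $(z,m)$ with $R_\theta(z)+m\le d(\theta)$. Since $R_\theta^N\ge R_\theta^n$ for $n\ge N$, equation (3.1) gives $R_\theta^N(z)+m\ge\varepsilon$ for every $N$. Letting $N\to\infty$, we obtain $m\ge\varepsilon$. Thus $\theta\in H_\varepsilon$.

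The set $\{d_0=d\}$ is closed by continuity. It remains to approximate each $\theta=(\beta,\bar x)\in P$ with $d_0(\theta)=d(\theta)$ by points of $P\setminus H_\varepsilon$. Fix $t\in(0,1)$. For a number $\kappa\in(0,1)$ to be chosen below, take $s\in S$ with $R_\theta(s)\le d(\theta)+\kappa$.

*Cases (a) and (c).* Choose $N$ with $R^N_\theta(s)\le\kappa$. Put $\beta'_j=\beta_j$ for $j\le N$ and $\beta_j'=(1+t)\beta_j$ for $j>N$, and let $\theta'=(\beta',\bar x)$. The distance between $\beta$ and $\beta'$ is at most $t$, and

$$d(\theta')\le R_{\theta'}(s)\le d(\theta)+2\kappa .$$

Let $(z,m')$ be an asymptotic solution with respect to $\beta'$ such that $R_{\theta'}(z)+m'\le d(\theta')$. The first $N$ coordinates do not contribute to $m'$. Hence $(z,m)$ with $m=m'/(1+t)$ is an asymptotic solution with respect to $\beta$. Since there is no gap at $\theta$, inequality (3.2) gives

$$d(\theta)+tm\le R_\theta(z)+m+tm\le R_{\theta'}(z)+m'\le d(\theta)+2\kappa .$$

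It follows that $m'\le4\kappa/t$. For $\kappa<\varepsilon t/4$ we get $\theta'\notin H_\varepsilon$.

*Case (b).* Put $\bar x'=\bar x+t(s-\bar x)$ and $\theta'=(\beta,\bar x')$. Then

$$R_\beta(\bar x'-\bar x)\le t^p(d(\theta)+1),\qquad d(\theta')\le(1-t)^pR_\theta(s).$$

Let $(z,m)$ be an asymptotic solution with $R_{\theta'}(z)+m\le d(\theta')$. We write

$$z-\bar x=(1-t)\,\frac{z-\bar x'}{1-t}+t(s-\bar x)$$

and use the convexity of $R_\beta$. This gives

$$R_\theta(z)\le(1-t)^{1-p}R_{\theta'}(z)+tR_\theta(s)\le R_\theta(s)-(1-t)^{1-p}m .$$

With $c_t=(1-t)^{1-p}-1>0$, inequality (3.2) now yields

$$d(\theta)\le R_\theta(z)+m\le d(\theta)+\kappa-c_tm .$$

Thus $m\le\kappa/c_t$, and $\theta'\notin H_\varepsilon$ for $\kappa<\varepsilon c_t$.

In all cases, $\theta'\to\theta$ as $t\to0$. □

The second lemma deals with uniqueness. Given a free coordinate and $t\in\mathbb R$, let $\theta^t$ arise from $\theta$ by replacing $\bar x_j$ with $\bar x_j+t$, or $\beta_j$ with $e^t\beta_j$, respectively. We call $\{\theta^t:t\in\mathbb R\}\subset P$ a *line* for this coordinate.

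LEMMA 4.2. *The set of $\theta\in P$ with more than one $\theta$-minimal solution is covered by countably many sets $\Gamma\subset P$ with the following properties. Each $\Gamma$ is closed, nowhere dense, and measurable with respect to the $\sigma$-algebra generated by the coordinates. Moreover, for one of the free coordinates, $\Gamma$ meets every line in a countable set.*

*Proof.* For a free coordinate, rational numbers $a<b$ and $n\in\mathbb N$, let $\Gamma$ consist of all $\theta\in P$ with

$$d(\theta^t)\le d(\theta)+at\quad\text{and}\quad d(\theta^{-t})\le d(\theta)-bt\qquad\text{for }0\le t\le1/n. \tag{4.2}$$

This set is closed because $d$ is continuous. It is measurable because rational $t$ suffice in (4.2), and because $d(\theta)$ is the infimum of $R_\theta(s)$ over a countable dense subset of $S$.

Suppose that $\theta$ and $\theta^t$ both belong to $\Gamma$, with $0<t\le1/n$. Then

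$$d(\theta)\le d(\theta^t)-bt\le d(\theta)+(a-b)t,$$

which is impossible. So $\Gamma$ meets each line in a countable set. In particular, it has empty interior.

Now let $z\ne z'$ be $\theta$-minimal solutions, and put $u=z-\bar x$ and $u'=z'-\bar x$. We claim that, for some free coordinate, the functions

$$f(t)=R_{\theta^t}(z),\qquad g(t)=R_{\theta^t}(z')$$

have different derivatives at $t=0$. For the coordinate $\beta_j$ we have $f'(0)=\beta_j|u_j|^p$. For the coordinate $\bar x_j$ we have $f'(0)=-p\beta_j\operatorname{sgn}(u_j)|u_j|^{p-1}$, provided that $p>1$ or $u_j\ne0$. The same formulas hold for $g$ with $u'$ in place of $u$.

- In case (b), use $\bar x_j$ for any $j$ with $u_j\ne u_j'$.
- In case (a), use $\beta_j$ if $|u_j|\ne|u_j'|$ for some $j$. Otherwise $u_j=-u_j'\ne0$ for some $j$, and we use $\bar x_j$.
- In case (c), we have $|u_j|\ne|u_j'|$ for some $j$, since otherwise the solution $(z+z')/2$ would have a smaller penalty. We use $\beta_j$.

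This proves the claim. We may assume that $f'(0)<a<b<g'(0)$ with rational $a$ and $b$. We have $d(\theta^t)\le f(t)$ and $d(\theta^{-t})\le g(-t)$, with equality at $t=0$. Hence (4.2) holds for large $n$. □

We can now prove the main result.

THEOREM 4.3. *Assume (2.2) and (2.3), and let $P$ be as in (a), (b) or (c). There is a meagre set $E\subset P$, depending on $T$ and $y$, such that for all $\theta\in P\setminus E$*

$$\text{the method converges at }\theta\quad\Longleftrightarrow\quad d_0(\theta)=d(\theta).$$

*In particular, exactly one of the following alternatives holds.*

*(i) We have $d_0=d$ on $P$, and the method converges on a residual, hence dense, subset of $P$.*

*(ii) There is a nonempty open subset of $P$ on which Proposition 3.4 applies, so that no parameter choice gives convergence to a solution.*

*Proof.* Let $E$ be the union of the sets $H_{1/n}\cap\{d_0=d\}$, $n\in\mathbb N$, and of the sets $\Gamma$. It is meagre by Lemmas 4.1 and 4.2.

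Let $\theta\notin E$ and $d_0(\theta)=d(\theta)$. Then $\theta$ lies in none of the sets $H_{1/n}$, so (3.5) holds. There is also at most one $\theta$-minimal solution. By Proposition 3.3, the method converges at $\theta$. The converse implication is contained in the same proposition.

The alternative follows from Baire's theorem and the continuity of $d$ and $d_0$. □

When convergence along subsequences is known, good parameters can be found by a random choice.

THEOREM 4.4. *Assume (2.2) and (2.3), and let $P$ be as in (a), (b) or (c). Let $\theta$ take values in $P$, and let its free coordinates be independent random variables with atomless distributions. Then, almost surely, convergence along subsequences at $\theta$ implies convergence at $\theta$. In particular, if $T$ is weakly closed at $y$, the method converges almost surely.*

*Proof.* Let $\Gamma$ be one of the sets of Lemma 4.2. If all other coordinates are fixed, only countably many values of the associated coordinate lead to a point of $\Gamma$. By Fubini's theorem, $\theta\in\Gamma$ has probability zero. Thus there is almost surely at most one $\theta$-minimal solution, and Proposition 3.3 applies. □

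For example, in case (a) one may take

$$\beta_j=(1+\varepsilon\xi_j)\beta_j^0,\qquad\bar x_j=\bar x_j^0+\varepsilon2^{-j}(\beta_j^0)^{-1/p}\xi_j',$$

where $\bar x^0\in X$, $\varepsilon>0$ is arbitrarily small, and the $\xi_j,\xi_j'$ are independent and uniform on $[0,1]$. After this single draw, the last assertion of [14, Theorems 3.3 and 3.4] holds almost surely without any uniqueness assumption.

For $p\le1$ it is in general not enough to vary the guess. If $T(x)=x_1+x_2$ and $\beta_j=1$, then every $\bar x\notin S$ has at least two minimal solutions.

### 4.1. A remark on the exceptional set

The exceptional sets above depend on $y$. One might hope to fix $\theta$ once and for all, and to resolve the nonuniqueness by an a posteriori rule or by another algorithm. We show that this is impossible. Let $Y=\ell_2$, $\lambda_j=(-1)^j/2$, and

$$T(x)_1=x_1^2,\qquad T(x)_j=2^{-j}(1+\lambda_jx_1)\,x_j\quad(j\ge2). \tag{4.3}$$

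On $\ell_2$ this operator is quadratic, so its derivative is Lipschitz continuous. By dominated convergence, both $T$ and $T'$ map weakly convergent sequences to norm convergent ones. Thus $T$ satisfies conditions (2.6)–(2.8) of [14].

THEOREM 4.5. *Let $0<p<\infty$, let $\theta=(\beta,\bar x)\in\Theta$ with $\beta_j\ge1$ for all $j$, and let $T$ be given by (4.3) on $D=X$. There is no map $M:Y\times(0,\infty)\to X$ with the following property: for every $y\in T(X)$ there is a $\theta$-minimal solution $x^\dagger$ such that*

$$\lim_{\delta\to0}\ \sup_{\|y^\delta-y\|\le\delta}R_\beta\big(M(y^\delta,\delta)-x^\dagger\big)=0 .$$

*Proof.* For $a\in X$ with $a_1=0$, let $y(a)=e_1+\sum_{j\ge2}2^{-j}a_je_j$. The equation $T(x)=y(a)$ has exactly two solutions $x^\pm$, given by

$$x_1^\pm=\pm1,\qquad x_j^\pm=\frac{a_j}{1\pm\lambda_j}\quad(j\ge2).$$

Put $\Delta(a)=R_\theta(x^+)-R_\theta(x^-)$. If $\Delta(a)\ne0$, the minimal solution is unique and has first coordinate $-\operatorname{sgn}\Delta(a)$.

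Let $a$ be finitely supported, let $j\geq2$ lie beyond its support, and let $\gamma\ge0$. With $\zeta_j=\beta_j^{1/p}\bar x_j$ we have

$$\Delta(a+\gamma\beta_j^{-1/p}e_j)-\Delta(a)=\Big|\frac{\gamma}{1+\lambda_j}-\zeta_j\Big|^p-\Big|\frac{\gamma}{1-\lambda_j}-\zeta_j\Big|^p. \tag{4.4}$$

Since $\zeta_j\to0$, this tends to $\kappa\gamma^p$ along odd $j$ and to $-\kappa\gamma^p$ along even $j$, where $\kappa=2^p-(2/3)^p>0$.

Suppose that $M$ exists. Starting from $a^0=0$ and $j_0=1$, we construct $a^n$, $j_n$ and $\delta_n$ inductively. Define $\gamma_n\ge0$ by

$$\kappa\gamma_n^p=|\Delta(a^{n-1})-(-2)^{-n}| .$$

By (4.4), we can choose $j_n>j_{n-1}$ of suitable parity and so large that $a^n=a^{n-1}+\gamma_n\beta_{j_n}^{-1/p}e_{j_n}$ satisfies

$$|\Delta(a^n)-(-2)^{-n}|<2^{-n},\qquad 2^{-j_n}\gamma_n\le2^{-n}\delta_i\quad(1\le i<n). \tag{4.5}$$

Then $\Delta(a^n)$ has sign $(-1)^n$. By the assumption on $M$, there is $\delta_n\in(0,1/n)$ such that the first coordinate of $M(y',\delta_n)$ has sign $(-1)^{n+1}$ whenever $\|y'-y(a^n)\|\le\delta_n$. This completes the induction step.

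By (4.5), $\kappa\gamma_{n+1}^p\le2^{1-n}+2^{-n-1}$ for $n\ge1$. So $\sum_n\gamma_n^p<\infty$, and $a=\lim_n a^n$ exists in $X$. Using $\beta_j\ge1$ and (4.5) again, we find

$$\|y(a)-y(a^n)\|\le\sum_{i>n}2^{-j_i}\gamma_i\le\delta_n .$$

Hence the first coordinate of $M(y(a),\delta_n)$ alternates in sign. But $y(a)\in T(X)$, so this coordinate has to converge to $1$ or to $-1$. This is a contradiction. □

## 5. Examples

In this section we apply the results to operators that are not covered by the assumption of weak closedness.

EXAMPLE 5.1 (*Lipschitz perturbations*). Let $p\ge1$, $\beta_j=1$, $Y=\ell_2$ and $Ax=(2^{-j}x_j)_j$. For $\lambda>0$ put

$$G(x)=\lambda\Big(\sum_{j\ge2}|x_j|^p\Big)^{1/p}e_1,\qquad T=A\circ(I+G),\qquad y=T(e_1).$$

The operator $T$ is injective and Lipschitz continuous. For $a>0$, the sequence $x_k=(1-\lambda a)e_1+ae_k$ defines the asymptotic solution $((1-\lambda a)e_1,a^p)$. Hence $T$ is not weakly closed at $y$.

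If $p>1$ and $\bar x=0$, then $d_0\le(1-\lambda a)^p+a^p<1=d$ for small $a$. The method therefore fails for every parameter choice, however small $\lambda$ is. If $p=1$ and $\lambda<1/2$, it converges for all attainable data and all guesses by Corollary 3.7.

For $p=1$, the constant $1/2$ in that corollary is sharp. The map $G(x)=\frac12\big(\sum_{j\ge2}x_j-x_1\big)e_1$ has $L=1/2$. The corresponding $T$ is injective and satisfies $T(e_k)\to T(e_1)$. For $y=T(e_1)$ and $\bar x=0$, the asymptotic solution $(0,1)$ violates (3.5).

EXAMPLE 5.2 (*A Hammerstein equation*). Let $p=2$ and $\beta_j=1$, and identify $X$ with $L_2(0,1)$ by an orthonormal basis. Consider

$$T:L_2(0,1)\to L_2(0,1),\qquad T(x)(s)=\int_0^sx(t)^2\,dt .$$

In [14] this operator is restricted to $H^u$, with a small $u>0$, in order to gain compactness. We work with $u=0$.

Let $y(s)=\int_0^sf(t)\,dt$ with $0\le f\in L_1$ and $f\ne0$. Then $S=\{x:|x|=\sqrt f\}$ and $d=\|\sqrt f-|\bar x|\|^2$. Multiplying $\sqrt f$ by the Rademacher functions gives solutions that converge weakly to $0$, so $T$ is not weakly closed at $y$.

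Nevertheless, there is no gap. Let $(x_k)$ satisfy (3.3). After passing to a subsequence, we may assume that $|x_k|\rightharpoonup w$ and that $T(x_k)(s)\to y(s)$ for almost all $s$. For intervals $I$ whose end points are such $s$, we get

$$\int_Iw^2\le\lim_k\int_Ix_k^2=\int_If .$$

It follows that $w\le\sqrt f$ almost everywhere and that $\liminf_k\|x_k\|^2\ge\int_0^1 f$. Therefore

$$d_0=\lim_k\|x_k-\bar x\|^2\ge\int_0^1 f-2\int_0^1 w|\bar x|+\|\bar x\|^2\ge d .$$

By Theorem 4.3 in case (b), the whole family converges in $L_2$ for a residual set of guesses.

EXAMPLE 5.3 (*Point sources on a dense grid*). Let $(t_j)$ be a sequence of distinct points that is dense in $[0,1]$. Let $\phi$ be a continuous map from $[0,1]$ into a Hilbert space $Y$ such that $K\mu=\int\phi\,d\mu$ is injective on finite signed measures. Gaussian blurring is an example. On $X=\ell_1$ put

$$Ax=\sum_jx_j\phi(t_j).$$

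Since $Ae_{j_k}\to Ae_1$ whenever $t_{j_k}\to t_1$, the operator $A$ is not weak\* closed. For $\beta_j=1$ we have $Ae_1\in W$, and the criterion of Corollary 3.6 fails.

Now let $0<\beta_j<\beta_\infty=\lim_j\beta_j<\infty$. By weak\* compactness of bounded sets of measures, each element of $W$ has the form $K\mu$, where $\mu$ has total variation at most $1/\beta_\infty$. If $Au\in W$, injectivity of $K$ gives $\|u\|_{\ell_1}\le1/\beta_\infty$, and hence $R_\beta(u)<1$. By Corollary 3.6 and the injectivity of $A$, the method with $\bar x=0$ converges in $\ell_1$ for every solution $x^\dagger\in\ell_1$. The weights may be uniformly as close to $1$ as desired.

EXAMPLE 5.4 (*Mazur-type operators*). Let $p=1$ and $\beta^0_j=1$, and let $A$ be a bounded linear map from $\ell_1$ onto a Banach space. The open mapping theorem gives $\operatorname{dist}(x,S)\le C\|Ax-y\|$, so $d_0=d$ on $\Theta$. By Theorem 4.3 in case (c), for $\bar x=0$ and each $y$, approximate minimizers converge in $\ell_1$ for a residual set of weights in $\mathcal B$. This includes the Mazur-type operators, for which the unweighted method fails [5].
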